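# Complete Criteria for Conditioning an Ancestral Instrument on a Partial Ancestral Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional instrumental variable (IV) removes confounding bias only if it is paired with a correct conditioning set. Cheng et al. (2022a) stated that, for an ancestral IV that is a cause or spouse of the treatment, the possible ancestors in a partial ancestral graph (PAG) always form such a set. We show that this statement is false, and determine what a PAG does guarantee. First, we characterize the sets that are valid in every compatible causal graph. The criterion is sound and complete, takes linear time, and does not assume that the nominated variable is an ancestral IV. Second, for a cause of the treatment, the possible parents of the outcome form such a set whenever one exists, with or without that assumption. When they fail, no method identifies the effect throughout the linear Gaussian model. Third, for a spouse that is assumed to be an ancestral IV, verifying a set is coNP-complete, and no efficient rule always finds an existing set unless NP = RP.

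## 1 Introduction

When a treatment $W$ and an outcome $Y$ have a latent common cause, covariate adjustment cannot recover the effect of $W$ on $Y$. An instrumental variable $S$ can, but often only after conditioning on a suitable set $\mathbf Z$ of covariates (Brito and Pearl, 2002; Pearl, 2009). For ancestral IVs, this set can be found efficiently from the causal graph (van der Zander et al., 2015).

The causal graph is rarely known. Conditional independence tests reveal only its Markov equivalence class, which a PAG represents. Cheng et al. (2022a) proposed reading $\mathbf Z$ from the PAG, and their main theorem asserts that the possible ancestors of $S$ and $Y$ always suffice. Later work builds on this theorem (Cheng et al., 2022b).

However, two graphs with the same PAG can require incompatible conditioning sets, so no rule can always succeed. In this paper, we ask when a PAG determines a conditioning set and how to find one. Our contributions are as follows.

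- We refute the theorem of Cheng et al. (Proposition 1) and replace it with a sound and complete linear-time criterion under weaker assumptions (Theorem 1).
- For a cause of $W$, we give a local set that succeeds whenever any set does. In linear Gaussian models it succeeds whenever any method does (Theorem 2).
- For a spouse of $W$ that is assumed to be an ancestral IV, we show that verifying and finding a set are both intractable (Theorem 3).

## 2 Background

### 2.1 Graphical Notation and Definitions

A *graph* is an acyclic directed mixed graph. We identify a DAG with latent variables with its latent projection, so $A\to B$ and $A\leftrightarrow B$ may both be present. The symbol $*$ stands for any edge mark. Each node is its own ancestor. A graph is *ancestral* if no node is an ancestor of one of its spouses.

A walk between two distinct nodes outside $\mathbf Z$ is *open* given $\mathbf Z$ if all its colliders, and none of its non-colliders, are in $\mathbf Z$. If there is no open walk, $\mathbf Z$ *separates* the two nodes. This agrees with m-separation defined by paths. Graphs with the same separations are *equivalent*.

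An *inducing path* is a path whose interior nodes are all colliders and ancestors of an endpoint. The maximal ancestral graph $\mathrm{MAG}(\mathcal K)$ of a graph $\mathcal K$ joins the pairs that have an inducing path in $\mathcal K$. The edge is $A\to B$ if $A\in An(B)$, and is bidirected if neither node is an ancestor of the other.

A PAG $\mathcal P$ shows the marks shared by an equivalence class $[\mathcal P]$ of MAGs, and has circles elsewhere. There are no selection variables. The set $PossAn(Y)$ consists of the nodes with a *possibly directed* path to $Y$, that is, one with no arrowhead pointing backwards.

**Definition 1 (Visibility; Zhang, 2008a).** An edge $A\to B$ of a graph or PAG is *visible* if there is a path
$$E\ {*\!\!\to}\ Q_1\leftrightarrow\cdots\leftrightarrow Q_k=A,\qquad k\ge1,$$
where $Q_i\to B$ for every $i$, and $E\ne B$ is not adjacent to $B$. We call this path a *witness*.

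### 2.2 Instrumental Variables

Let the observed variables be $\mathbf X\cup\{W,Y\}$, where $\mathbf X$ contains no descendant of $W$ or $Y$, and let $S\in\mathbf X$. A set $\mathbf Z\subseteq\mathbf X\setminus\{S\}$ *instrumentalizes* $S$ if it leaves $S$ connected to $W$, and separates $S$ from $Y$ once $W\to Y$ is deleted. If such a set can be chosen among the ancestors of $S$ and $Y$, then $S$ is an *ancestral IV*.

When $S$ is adjacent to $W$, the first requirement is automatic and the second takes the following form.

**Definition 2 (Valid set).** A set $\mathbf Z\subseteq\mathbf X\setminus\{S\}$ is *valid* in $\mathcal G$ if it separates $S$ and $Y$ in $\mathcal G-W$.

In a *linear Gaussian model* on $\mathcal G$, each variable is a linear function of its parents plus a Gaussian error. The error covariance is positive definite, and only spouses may have correlated errors. The effect $\beta$ is the coefficient of $W\to Y$. A valid set gives $\beta=\sigma_{SY\cdot\mathbf Z}/\sigma_{SW\cdot\mathbf Z}$, a ratio of partial covariances, whenever the denominator is nonzero.

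## 3 Finding a Uniformly Valid Conditioning Set

### 3.1 Problem Setting

**Definition 3 (Candidate).** A *candidate* is a graph on $\mathbf X\cup\{W,Y\}$ such that

1. it contains $W\to Y$ and $W\leftrightarrow Y$, and no other directed edge leaves $W$ or $Y$;
2. $S$ is adjacent to $W$ but not to $Y$.

Let $\mathcal C$ be the class of candidates with PAG $\mathcal P$, which we assume is non-empty. Let $\mathcal C^*\subseteq\mathcal C$ consist of the candidates that have a valid set, or equivalently those in which $S$ is an ancestral IV. A set is *uniformly valid* on a class if it is valid in every member. Proofs for this section are in Appendix B.

Theorem 1 of Cheng et al. (2022a) states that
$$\mathbf Z_{\rm poss}=PossAn(\{S,Y\})\setminus\{S,W,Y\}$$
is uniformly valid on $\mathcal C^*$. Their setting also asks for a non-empty conditioning set with no collider on a connecting path between $S$ and $W$. We do not impose these side conditions, but the following counterexample meets them.

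**Proposition 1.** *There is a PAG with two members of $\mathcal C^*$, both containing $S\to W$, such that no set is valid in both. In particular, $\mathbf Z_{\rm poss}$ is invalid in one of them.*

The gap in the published proof is the inference that, if $\mathbf Z_{\rm poss}$ fails to separate $S$ from $Y$, then every set fails.

### 3.2 Representing Ambiguity in a PAG

The counterexample contains a covariate that may be either a collider or a non-collider between $S$ and $Y$. Such covariates can be recognized in $\mathcal P$.

**Definition 4 (Ambiguous node).** A node $C\in\mathbf X\setminus\{S\}$ that is adjacent to both $S$ and $Y$ in $\mathcal P$ is *ambiguous* if, in $\mathcal P$,

- (i) at least one of these two edges has no arrowhead at $C$;
- (ii) neither of them is a visible edge out of $C$; and
- (iii) if there is a visible edge $S\to Y$, the edge between $C$ and $S$ has no arrowhead at $S$.

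**Lemma 1.** *Let $C\in\mathbf X\setminus\{S\}$.*

*(a) If some graph with PAG $\mathcal P$ has an inducing path $\langle S,C,Y\rangle$, then $C$ is ambiguous.*

*(b) If $C$ is ambiguous, then $\mathcal G-W$ has such an inducing path for some $\mathcal G\in\mathcal C$.*

### 3.3 The Property of the Manipulated MAG

For a graph $\mathcal K$, let $\mathcal K^-$ result from deleting $W$ and all edges between $S$ and $Y$. In the absence of ambiguous nodes, one manipulated MAG represents the whole class.

**Lemma 2.** *Suppose that $\mathcal P$ has no ambiguous node.*

*(a) The graphs $\mathcal M^-$, for $\mathcal M\in[\mathcal P]$, are all equivalent.*

*(b) If $\mathcal G\in\mathcal C$ and $\mathbf Z$ separates $S$ and $Y$ in $\mathrm{MAG}(\mathcal G)^-$, then $\mathbf Z$ is valid in $\mathcal G$.*

### 3.4 Determining All Conditioning Sets Using a PAG

**Theorem 1.** *Fix any $\mathcal M\in[\mathcal P]$.*

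*(a) A set $\mathbf Z$ is uniformly valid on $\mathcal C$ if and only if $\mathcal P$ has no ambiguous node and $\mathbf Z$ separates $S$ and $Y$ in $\mathcal M^-$.*

*(b) Such a set exists if and only if $\mathcal C=\mathcal C^*$. In that case $\mathbf Z_{\mathcal M}=An_{\mathcal M^-}(\{S,Y\})\setminus\{S,Y\}$ is one.*

*(c) Testing a set, deciding existence and constructing a set all take time linear in the size of $\mathcal P$.*

Thus, when the test succeeds, it proves that $S$ is an ancestral IV. Part (b) says that if every candidate has a valid set of its own, then a single set serves them all.

### 3.5 Determining a Conditioning Set for a Cause of the Treatment

Let $\boldsymbol\Pi$ be the set of *possible parents* of $Y$: the nodes $V$ adjacent to $Y$ in $\mathcal P$ by an edge with no arrowhead at $V$. If $S$ is a cause of $W$, then $S\in\boldsymbol\Pi$. Put
$$\mathbf Z_0=\boldsymbol\Pi\setminus\{S,W\}.$$

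**Theorem 2.** *Suppose $S\in\boldsymbol\Pi$. Let $\mathcal D$ be $\mathcal C$, or $\mathcal C^*$, or the subclass of either whose members contain $S\to W$.*

*(a) If any set is uniformly valid on $\mathcal D$, then so is every $\mathbf Z$ with $\mathbf Z_0\subseteq\mathbf Z\subseteq\mathbf Z_{\rm poss}$.*

*(b) Take a linear Gaussian model on a member of $\mathcal D$ with $\sigma_{SW\cdot\mathbf Z_0}\neq0$. Some linear Gaussian model on a member of $\mathcal D$ has the same distribution and has effect $r=\sigma_{SY\cdot\mathbf Z_0}/\sigma_{SW\cdot\mathbf Z_0}$.*

*(c) If $\mathbf Z_0$ is not uniformly valid on $\mathcal D$, then two faithful linear Gaussian models on members of $\mathcal D$ have the same distribution and different effects.*

For $\mathcal D=\mathcal C^*$, part (a) recovers what is true in the original claim: for a cause of $W$, the set $\mathbf Z_{\rm poss}$ works exactly when some set works. The local subset $\mathbf Z_0$ does equally well. By (b), whenever a distribution determines the effect within this model, the effect equals $r$.

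### 3.6 Hardness for a Spouse of the Treatment

Theorem 2(a) has no efficient counterpart for spouses.

**Theorem 3.** *Consider PAGs for which $\mathcal C^*$ is non-empty. The following hold even when $S\leftrightarrow W$ is an edge of $\mathcal P$.*

*(a) Deciding whether a given set is uniformly valid on $\mathcal C^*$ is coNP-complete. Deciding whether such a set exists is coNP-hard.*

*(b) If a polynomial-time algorithm returns a uniformly valid set on $\mathcal C^*$ whenever one exists, then NP = RP.*

### 3.7 The Proposed Selection Procedure

**Algorithm 1.** Input: $\mathcal P$, $S$, $W$, $Y$.

1. Find the ambiguous nodes, a MAG $\mathcal M\in[\mathcal P]$, and the set $\mathbf Z_{\mathcal M}$.
2. If no node is ambiguous and $\mathbf Z_{\mathcal M}$ separates $S$ and $Y$ in $\mathcal M^-$, return $\mathbf Z_{\mathcal M}$ as *certified*.
3. Otherwise, report that no set is uniformly valid on $\mathcal C$. If $S\in\boldsymbol\Pi$, also return $\mathbf Z_0$, which is uniformly valid on $\mathcal C^*$ if any set is.

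## 4 Examples

Each graph below contains $S\to W\to Y$ and $W\leftrightarrow Y$.

**Bias from possible ancestors.** Let
$$C=S+U'+e_C,\qquad W=S+U+e_W,\qquad Y=\beta W+U+U'+D+e_Y,$$
where $S,D,U,U'$ and the errors are independent standard normal variables, and $U,U'$ are latent. This is a model on the first graph in the proof of Proposition 1, where $\mathbf Z_{\rm poss}=\{C,D\}$. We have $\sigma_{SW\cdot CD}=2/3$ and $\sigma_{SY\cdot CD}=2\beta/3-1/3$, so the IV ratio is $\beta-1/2$. Algorithm 1 finds that $C$ is ambiguous.

**Certification by a cause of the instrument.** With $S\leftarrow C\to Y$, the confounder $C$ is ambiguous. Now also observe a variable $E\to S$. The PAG then has arrowheads at $S$ from both $E$ and $C$, and $S\to Y$ is visible. Condition (iii) fails, and Theorem 1 certifies $\{C\}$.

## 5 Related Work

For a known graph, van der Zander et al. (2015) find ancestral IVs efficiently, and Henckel et al. (2024) characterize the linearly valid conditional instrumental sets. The closest work to ours is Cheng et al. (2022a), from which we take the problem and the idea of deleting the edge between $S$ and $Y$. Cheng et al. (2022b) and Silva and Shimizu (2017) search for pairs of instruments using tetrad constraints, whereas we have a single instrument. We know of no earlier complete criterion for instruments in PAGs.

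Theorem 1 is an IV analogue of the complete adjustment criterion of Perković et al. (2018). That criterion never succeeds here, because $W\to Y$ is invisible. Our proof relies on the transformational characterization of equivalence by Zhang and Spirtes (2005).

Wang and Zhou (2026) prove that completing a PAG under prescribed edge marks is NP-hard. The hardness in Theorem 3 has a different source. In our instances the PAG fixes every mark among $\mathbf X\cup\{W\}$ except at two leaves, and the difficulty comes from the assumption that a valid set exists.

## 6 Conclusion

A PAG does not always determine a conditioning set for an ancestral IV. From knowledge of the instrument's adjacencies, we can decide in linear time whether it does. With the further assumption that the instrument is ancestral, the possible parents of the outcome are optimal for a cause, and the problem is intractable for a spouse.

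Our results assume that the PAG is correct. We leave one complexity question open: when $S\in\boldsymbol\Pi$ and the test of Theorem 1 fails, how hard is it to decide whether $\mathbf Z_0$ is uniformly valid on $\mathcal C^*$?

# Appendix

## A Background

### A.1 Known Results

**(F1)** (Richardson and Spirtes, 2002.) Nodes $A,B$ can be separated if and only if no inducing path joins them, and then $An(\{A,B\})\setminus\{A,B\}$ separates them. A graph and its MAG are equivalent and have the same ancestor relation. Equivalent MAGs have the same adjacencies and unshielded colliders.

**(F2)** (Zhang, 2008a, Lemma 9.) If $A\to B$ is visible in $\mathrm{MAG}(\mathcal K)$, then no inducing path between $A$ and $B$ in $\mathcal K$ is into $A$.

**(F3)** (Zhang, 2008b, Lemma A.1.) If a PAG contains $A\ {*\!\!\to}\ B\ {\circ\!\!-\!\!*}\ C$, it contains $A\ {*\!\!\to}\ C$. If the first edge is $A\to B$, the edge between $A$ and $C$ is not bidirected.

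**(F4)** (Zhang, 2008b, Theorem 2.) The edges ${\circ\!\!-\!\!\circ}$ of $\mathcal P$ form a chordal graph. Orienting them acyclically without unshielded colliders, and turning each ${\circ\!\!\to}$ into $\to$, gives a member of $[\mathcal P]$. We call it a *completion*. Maximum cardinality search finds one in linear time. In each circle component, the order may start with any node, followed by any of its neighbours.

**(F5)** (Maathuis and Colombo, 2015, Lemma 7.5.) If a PAG has a possibly directed path from $A$ to $B$, it has no edge $B\ {*\!\!\to}\ A$.

**(F6)** (Zhang and Spirtes, 2005, Theorem 3.) Any two members of $[\mathcal P]$ are linked by a sequence of members in which each step exchanges one edge $A\to B$ for $A\leftrightarrow B$, or conversely.

We also use three elementary observations.

**(O1)** A walk between distinct nodes, whose interior nodes are all colliders and ancestors of an endpoint, shortens to an inducing path by cutting loops. By acyclicity, an inducing path out of $A$ makes $A$ an ancestor of the other endpoint.

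**(O2)** Let $Y$ be childless in $\mathcal K$, and let $Y\notin\mathbf Z$. A walk that is open given $\mathbf Z$ meets $Y$ only as an endpoint. Two other nodes are connected given $\mathbf Z\cup\{Y\}$ exactly when, given $\mathbf Z$, they are connected to each other or both to $Y$. Hence the separations of $\mathcal K$ are determined by those of $\mathcal K-Y$ and those with endpoint $Y$.

**(O3)** For a witness as in Definition 1, every separator of $E$ and $B$ contains all the $Q_i$, since the first one omitted would give an open path. Hence no equivalent graph containing this collider path has an edge $B\ {*\!\!\to}\ Q_i$.

### A.2 Operations That Preserve Equivalence

Part (a) of the next lemma is a standard inducing-path argument. Part (b) resembles the addition of potential parents in Mogensen and Hansen (2020).

**Lemma 3.** *(a) Let $p$ be an inducing path between $A$ and $B$ in $\mathcal K$. Adding to $\mathcal K$ the edge of $\mathrm{MAG}(\mathcal K)$ between $A$ and $B$ leaves the MAG unchanged. If $p$ is into both ends, so does adding $A\leftrightarrow B$.*

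*(b) If $\mathcal K$ has PAG $\mathcal P$, the node $Y$ is childless, and $V\in\boldsymbol\Pi$, then adding $V\to Y$ gives an equivalent graph.*

*Proof.* (a) Ancestors do not change. By (O1), $p$ has an arrowhead at each end where the new edge has one. If an inducing path uses the new edge, substitute $p$ for it. By (O1), this gives an inducing path in $\mathcal K$ with the same endpoints.

(b) By (O2), it suffices to consider an open walk from a node $A$ to $Y$, given $\mathbf Z$, that ends with the new edge. Then $V\notin\mathbf Z$, and either $A=V$ or $A$ is connected to $V$ given $\mathbf Z$ in $\mathcal K$. The same holds in a member of $[\mathcal P]$ that contains $V\to Y$. Appending this edge connects $A$ to $Y$ there, and hence in $\mathcal K$. ∎

The next lemma adapts the argument of Zhang and Spirtes (2005, Lemma 1) to graphs that need not be MAGs; compare also Zhang (2008a, Lemma 10).

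**Lemma 4.** *Let $A\to B$ be invisible in $\mathcal K$. Suppose that $\mathcal K$ is ancestral, or that $B$ is childless and has no spouse among its ancestors. Then adding $A\leftrightarrow B$, or substituting it for $A\to B$, gives an equivalent graph.*

*Proof.* Under either hypothesis, no spouse of $B$ is an ancestor of $B$, and $Q\ {*\!\!\to}\ Q'\to B$ excludes $B\to Q$.

In the graph with both edges, take a shortest open walk between two given nodes, given some set. It has no segment from $B$ to $B$ whose two end edges are into $B$. Indeed, collapsing such a segment would preserve the status of $B$ and shorten the walk.

Suppose the walk, read in either direction, contains $Q_1\ {*\!\!\to}\ A\ {*\!\!\to}\ B$. List the nodes going backwards as $Q_0=A,Q_1,\dots$. Let $j\geq1$ be least such that $Q_j$ is not both a collider on the walk and a parent of $B$. By acyclicity and the previous paragraph, $Q_j\ne B$. Moreover, $Q_j$ is adjacent to $B$ in $\mathcal K$, since otherwise cutting loops would give a witness for $A\to B$. There are two cases.

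- If $Q_j\to B$, then $Q_j$ is not a collider on the walk.
- Otherwise $Q_j\leftrightarrow B$. Then $Q_j\notin An(B)$, so the walk uses $Q_j\leftrightarrow Q_{j-1}$.

In both cases, passing directly from $Q_j$ to $B$ preserves the status of both nodes and shortens the walk, a contradiction.

So whenever the walk uses an edge between $A$ and $B$, that occurrence of $A$ is an endpoint or has a tail on an edge to a third node. Either of the two parallel edges can therefore be used throughout. ∎

The following is a variant of a lemma on visibility in Perković et al. (2018).

**Lemma 5.** *Let $A\to B$ be visible in a completion $\mathcal L$. Suppose that every parent $E$ of $A$ in $\mathcal L$ with $E\ {\circ\!\!-\!\!\circ}\ A$ in $\mathcal P$ is adjacent to $B$. Then $A\to B$ is a visible edge of $\mathcal P$.*

*Proof.* Take a shortest witness in $\mathcal L$. Its bidirected edges belong to $\mathcal P$. Suppose that its first edge has a circle at $Q_1$ in $\mathcal P$. Then that edge is $E\ {\circ\!\!-\!\!\circ}\ Q_1$, and $k\ge2$ by hypothesis. By (F3), $\mathcal P$ contains $Q_2\ {*\!\!\to}\ E$.

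A circle at $Q_2$ on this edge would force $Q_1\ {*\!\!\to}\ E$, by (F3). A tail at $Q_2$ would exclude $Q_2\leftrightarrow Q_1$, again by (F3). So $E\leftrightarrow Q_2$, which gives a shorter witness, a contradiction.

The collider path therefore occurs in every member of $[\mathcal P]$. By (O3), so does each edge $Q_i\to B$. Hence the path is a witness in $\mathcal P$. ∎

## B Finding a Uniformly Valid Conditioning Set

### B.1 Proof of Proposition 1

Let $\mathbf X=\{S,C,D\}$. Both graphs contain
$$S\to W\to Y,\qquad W\leftrightarrow Y,\qquad S\to C,\qquad D\to Y.$$
In addition, $\mathcal G_1$ contains $C\leftrightarrow Y$ and $\mathcal G_2$ contains $C\to Y$. The graphs agree after deleting $Y$, and in both every other node has an inducing path to $Y$. They are equivalent by (O2).

After deleting $W$, the only path between $S$ and $Y$ is $\langle S,C,Y\rangle$. So the valid sets in $\mathcal G_1$ are those that omit $C$, such as $\{D\}$. The valid sets in $\mathcal G_2$ are those that contain $C$. Finally, $C$ and $D$ are ancestors of $Y$ in $\mathcal G_2$, so $\mathbf Z_{\rm poss}=\{C,D\}$. This set is invalid in $\mathcal G_1$. ∎

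### B.2 Representing Ambiguity in a PAG

We first show how to turn any member of $[\mathcal P]$ into a candidate. Write $\mathcal M^\circ$ for $\mathcal M$ with every edge out of $W$ or $Y$ made bidirected.

**Lemma 6.** *Let $\mathcal M\in[\mathcal P]$.*

*(a) $\mathcal M^\circ\in[\mathcal P]$, and invisible edges of $\mathcal M$ out of nodes in $\mathbf X$ remain invisible.*

*(b) Let $\mathcal K$ be equivalent to $\mathcal M^\circ$ and obtained from it by adding bidirected edges. Adding $W\to Y$ to $\mathcal K$ and deleting the edges between $S$ and $Y$ gives a member of $\mathcal C$.*

*Proof.* (a) In a candidate, $W$ and $Y$ can be dropped from any separator $\mathbf Z$. For $Y$, this follows from (O2). Now let $Y\notin\mathbf Z$ and $W\in\mathbf Z$. A walk that is open given $\mathbf Z\setminus\{W\}$ but not given $\mathbf Z$ visits $W$ exactly once, and ends with ${*\!\!\to}\ W\to Y$. Replacing its last edge by $W\leftrightarrow Y$ makes it open given $\mathbf Z$, a contradiction.

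Since $\mathcal C\ne\emptyset$, (O3) shows that no edge out of $W$ or $Y$ is visible in any member of $[\mathcal P]$. If $A\in\{W,Y\}$ has children, let $B$ be the first in a topological order, and replace $A\to B$ by $A\leftrightarrow B$. There is no other directed path from $A$ to $B$, so the result is ancestral. It is equivalent by Lemma 4 and has the same adjacencies, so it is a MAG. Repeating this step yields $\mathcal M^\circ$.

In a witness in $\mathcal M^\circ$, every $Q_i$ has a child and so lies in $\mathbf X$. The same path is therefore a witness in $\mathcal M$.

(b) Let $\mathcal K_1$ be the graph after the addition, and $\mathcal K_2$ the graph after the deletion. Then $\mathcal K_1$ has PAG $\mathcal P$ by Lemma 3(b), and $\mathcal K_2$ is a candidate. Each pair adjacent in $\mathcal P$ is joined in $\mathcal K_2$ by an edge or by the inducing path $S\ {*\!\!\to}\ W\leftrightarrow Y$. As $\mathcal K_2\subseteq\mathcal K_1$, their MAGs have the same adjacencies.

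The deletion destroys only directed paths ending with $S\to Y$. If a neighbour $V\ne S$ of $Y$ in $\mathcal P$ starts such a path, then $V\to Y$ belongs to $\mathcal M^\circ$, and hence to $\mathcal K_2$. So the two MAGs are equal, or differ only in that $S\to Y$ becomes $S\leftrightarrow Y$. In the latter case $S$ is not a parent of $W$, so $\mathcal K_1$ contains $S\leftrightarrow W\leftrightarrow Y$. By (F2), $S\to Y$ is invisible in $\mathrm{MAG}(\mathcal K_1)$, and Lemma 4 gives equivalence. ∎

**Proof of Lemma 1.** (a) Let $\mathcal K$ be the graph. Since $C$ is an ancestor of $S$ or $Y$, condition (i) holds. Edges visible in $\mathcal P$ are visible in $\mathrm{MAG}(\mathcal K)$. Each edge of the given path is itself an inducing path into $C$, so (F2) gives (ii). If $S\to Y$ is visible, (F2) shows that the path starts with $S\to C$. This edge belongs to $\mathrm{MAG}(\mathcal K)$, which gives (iii).

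(b) *Case 1: the edge between $C$ and $S$ has no arrowhead at $C$, and $\mathcal P$ has no visible edge $S\to Y$.*

Choose a completion $\mathcal L$ in which $C$ comes first in its circle component. If $S$ is in another component, put it first there. Otherwise $C\ {\circ\!\!-\!\!\circ}\ S$ by (F5), and we put $S$ second. By Lemmas 5 and 6(a), $\mathcal L^\circ$ has an invisible edge $C\to S$. By the same lemmas, each of $C$ and $S$ is joined to $Y$ by a bidirected edge or by an invisible edge into $Y$.

Add $C\leftrightarrow S$, using Lemma 4. If $C\to Y$ is present, it is still invisible. Indeed, a new witness would end with $S\leftrightarrow C$. It could not start at $S$, which is adjacent to $Y$. Its part ending at $S$ would then be a witness for $S\to Y$ in $\mathcal L^\circ$.

So Lemma 4, under its second hypothesis, lets us add $C\leftrightarrow Y$ if that edge is absent. Lemma 6(b) now gives a member of $\mathcal C$ containing $S\leftrightarrow C\leftrightarrow Y$ and $C\to S$.

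*Case 2: otherwise.*

If the edge between $C$ and $S$ is into $C$, then $C\in\boldsymbol\Pi$ by (i). Choose a completion $\mathcal L$ with $C$ first in its component. If that edge is not into $C$, then $S\to Y$ is visible, so $S\ {\circ\!\!-\!\!\circ}\ C$ by (iii), and $C\in\boldsymbol\Pi$ by (F5). Choose $\mathcal L$ with $S$ first and $C$ second.

Either way, $\mathcal L^\circ$ contains $S\ {*\!\!\to}\ C\to Y$, and $C\to Y$ is invisible by Lemmas 5 and 6(a). Add $C\leftrightarrow Y$ by Lemma 4, and apply Lemma 6(b). ∎

### B.3 The Property of the Manipulated MAG

**Proof of Lemma 2.** (a) By (F6), it suffices to compare $\mathcal M_1,\mathcal M_2\in[\mathcal P]$ that differ only in having $A\to B$ and $A\leftrightarrow B$, respectively. By (O3), $A\to B$ is invisible in $\mathcal M_1$. If the manipulation deletes this edge, then $\mathcal M_1^-=\mathcal M_2^-$. If the edge is invisible in $\mathcal M_1^-$, Lemma 4 applies.

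Otherwise it has a witness $E\ {*\!\!\to}\ Q_1\leftrightarrow\cdots\leftrightarrow Q_k=A$ in $\mathcal M_1^-$. This is not a witness in $\mathcal M_1$, so $\{E,B\}=\{S,Y\}$. Add $A\leftrightarrow B$ to $\mathcal M_1$ by Lemma 4. The path $Q_1\leftrightarrow\cdots\leftrightarrow Q_k\leftrightarrow B$ is then inducing, so Lemma 3(a) lets us add $Q_1\leftrightarrow B$. Now $E\ {*\!\!\to}\ Q_1\leftrightarrow B$ is inducing. By Lemma 1(a), $Q_1$ is ambiguous, a contradiction.

(b) Let $\mathcal M=\mathrm{MAG}(\mathcal G)$, and let $\mathcal H$ be an edge-maximal supergraph of $\mathcal G$ with MAG $\mathcal M$. By Lemma 3(a), $\mathcal H$ contains $\mathcal M$, and it has a bidirected edge wherever it has an inducing path into both ends. The directed edges of $\mathcal H$ and $\mathcal M$ coincide.

We claim that $\mathcal H^-$ has no inducing path between $S$ and $Y$. Otherwise take a shortest one. By Lemma 1(a), it has at least two interior nodes. Any of its edges outside $\mathcal M^-$ has the form $A\leftrightarrow B$, with $A\to B$ in $\mathcal M^-$.

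Suppose that $A$ is interior, and let $D$ be its other neighbour on the path. Then $D\ {*\!\!\to}\ A\leftrightarrow B$ is inducing. If its first edge is $D\to A$, then $\mathcal H$ contains $D\to B$. If it is $D\leftrightarrow A$, then $\mathcal H$ contains $D\leftrightarrow B$. Since $\{D,B\}\neq\{S,Y\}$, we obtain a shorter inducing path in $\mathcal H^-$, which is impossible.

So $A$ is an endpoint, and $A\to B$ can replace $A\leftrightarrow B$. This yields an inducing path between $S$ and $Y$ in $\mathcal M^-$, although $\mathbf Z$ separates them. The claim follows.

Any other pair with an inducing path in $\mathcal H^-$ has one in $\mathcal H$, and so is adjacent in $\mathcal M^-$. Hence $\mathrm{MAG}(\mathcal H^-)=\mathcal M^-$. Thus $\mathbf Z$ separates $S$ and $Y$ in $\mathcal H^-$, and therefore in its subgraph $\mathcal G-W$. ∎

### B.4 Determining All Conditioning Sets Using a PAG

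**Proof of Theorem 1.** (a) Sufficiency follows from Lemma 2. If some node is ambiguous, Lemma 1(b) gives a member of $\mathcal C$ with no valid set.

Suppose that no node is ambiguous. Take $\mathcal G\in\mathcal C$ and add all edges of $\mathrm{MAG}(\mathcal G)$ except the one between $S$ and $Y$. By Lemma 3(a), the result $\widetilde{\mathcal G}$ belongs to $\mathcal C$. A set valid in $\widetilde{\mathcal G}$ separates $S$ and $Y$ in the subgraph $\mathrm{MAG}(\mathcal G)^-$, and hence in $\mathcal M^-$ by Lemma 2(a). This proves necessity.

(b) A uniformly valid set implies $\mathcal C=\mathcal C^*$. Conversely, if $\mathcal C=\mathcal C^*$, then no node is ambiguous and $\widetilde{\mathcal G}$ has a valid set. So $S$ and $Y$ can be separated in $\mathcal M^-$. By (F1), $\mathbf Z_{\mathcal M}$ separates them, and (a) applies.

(c) For $B\in\{S,Y\}$, mark each parent of $B$ that receives an arrowhead from a node not adjacent to $B$. Propagate the marks along bidirected edges between parents of $B$. The marked nodes are exactly the tails of the visible edges into $B$. So Definition 4 can be checked for all nodes in linear time. Finding a completion, finding ancestors and testing one separation also take linear time. ∎

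### B.5 Determining a Conditioning Set for a Cause of the Treatment

**Proof of Theorem 2.** Let $\mathbf N$ be the set of neighbours of $Y$ in $\mathcal P$ outside $\boldsymbol\Pi$. Given $\mathcal G\in\mathcal C$, construct $\mathcal G'$ in three steps:

1. add $V\to Y$ for each $V\in\mathbf Z_0$;
2. add $V\leftrightarrow Y$ for each $V\in\mathbf N$;
3. delete $V\leftrightarrow Y$ for each $V\in\mathbf Z_0$.

The first two steps preserve equivalence by Lemma 3. The third preserves ancestors and all inducing paths between nodes other than $Y$. After it, each neighbour of $Y$ in $\mathcal P$ is still joined to $Y$ by an edge or by $S\ {*\!\!\to}\ W\leftrightarrow Y$. So the third step preserves the MAG, and $\mathcal G'\in\mathcal C$. In $\mathcal G'$, the parents of $Y$ are $\mathbf Z_0\cup\{W\}$ and its spouses are $\mathbf N\cup\{W\}$.

We also write $\mathcal G^+$ for $\mathcal G$ with $V\to Y$ added for every $V\in\boldsymbol\Pi$. It has PAG $\mathcal P$ by Lemma 3(b).

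(a) Let $\mathbf Z_0\subseteq\mathbf Z\subseteq\mathbf Z_{\rm poss}$. We claim that if $\mathbf Z$ is invalid in some $\mathcal G\in\mathcal C$, then $\mathcal G$ has a walk
$$S\ {*\!\!\to}\ C_1\leftrightarrow\cdots\leftrightarrow C_k\leftrightarrow Y,\qquad k\ge1,\quad C_1,\dots,C_k\in\mathbf Z_0. \tag{1}$$

Take a walk from $S$ to $Y$ in $\mathcal G-W$ that is open given $\mathbf Z$. All parents of $Y$ in this graph lie in $\mathbf Z_0$, so the last edge is bidirected. Hence every node of the walk other than $Y$ is an ancestor of $S$ or of a collider in $\mathbf Z$. Since $S\in\boldsymbol\Pi$, all these nodes lie in $PossAn(Y)$.

Move backwards from $Y$. Suppose that all nodes strictly between $V$ and $Y$ are colliders in $\mathbf Z_0$. By (O1) applied in $\mathcal G^+$, the node $V$ is adjacent to $Y$ in $\mathcal P$. By (F5), $V\in\boldsymbol\Pi$. So either $V=S$, or $V\in\mathbf Z_0\subseteq\mathbf Z$ and $V$ is a collider. Induction proves the claim.

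The graph $\mathcal G'$ has no walk of the form (1). Hence $\mathbf Z$ is valid in $\mathcal G'$, and $\mathcal G'\in\mathcal C^*$. As $\mathcal G'-Y=\mathcal G-Y$, it follows that $\mathcal G\in\mathcal D$ implies $\mathcal G'\in\mathcal D$.

Now suppose that $\mathbf Z$ is invalid in $\mathcal G\in\mathcal D$, and fix a walk (1). A set valid in $\mathcal G'$ contains every $C_i$, since the first one omitted would leave $S\ {*\!\!\to}\ C_1\leftrightarrow\cdots\leftrightarrow C_i\to Y$ open. Such a set opens (1) in $\mathcal G$. So no set is uniformly valid on $\mathcal D$.

(b) Let the model be on $\mathcal G$, with centred errors $\varepsilon_V$. Put $\mathbf A=An_{\mathcal G}(\boldsymbol\Pi)\setminus\{W\}$. Let $\mathbf D$ be the bidirected component of $Y$ in the subgraph induced by $\mathbf A\cup\{W,Y\}$. It contains $W$.

A node of $\mathbf X$ that lies in $\mathbf D$, or has an edge into $\mathbf D$, has an inducing path to $Y$ in $\mathcal G^+$. Such a node therefore lies in $\mathbf Z_0\cup\{S\}$ if it is in $\mathbf A$, and in $\mathbf N$ otherwise.

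The variable $Y-rW$ is a linear combination of the parents of $W$ and $Y$ in $\mathbf X$, plus $(\beta-r)\varepsilon_W+\varepsilon_Y$. Regress it on $\mathbf A$. Since $\mathbf A$ is closed under ancestors, its variables span the same space as its errors. The errors in $\mathbf A\setminus\mathbf D$ are uncorrelated with those in $\mathbf D$. So the residual $\varepsilon'$ is a combination of errors in $\mathbf D$, with coefficient one on $\varepsilon_Y$. The fitted part involves only nodes of $\mathbf A$ that lie in $\mathbf D$ or are parents of $\mathbf D$, and these belong to $\mathbf Z_0\cup\{S\}$.

By the choice of $r$, the coefficient of $S$ is zero. Thus
$$Y=rW+\mathbf c^{\top}\mathbf Z_0+\varepsilon'$$
for some vector $\mathbf c$. For $V\in\mathbf X$, the error $\varepsilon_V$ can be correlated with $\varepsilon'$ only if $V\notin\mathbf A$ and $V$ is a spouse of a node in $\mathbf D$. This forces $V\in\mathbf N$. Keeping all other equations therefore gives a model on $\mathcal G'$ with the same distribution and with effect $r$.

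(c) Let $\mathbf Z_0$ be invalid in $\mathcal G\in\mathcal D$. The variables $(\mathbf X,Y-\beta W)$ follow the linear model on $\mathcal G-W$. Linear Gaussian models are faithful for almost all parameters (Spirtes et al., 1998), so we can choose parameters that are faithful for both $\mathcal G$ and $\mathcal G-W$. Then $\sigma_{SW\cdot\mathbf Z_0}\ne0$ and $\sigma_{SY\cdot\mathbf Z_0}-\beta\sigma_{SW\cdot\mathbf Z_0}\neq0$, so $r\ne\beta$. Part (b) supplies the second model, which is faithful because $\mathcal G'$ is equivalent to $\mathcal G$. ∎

### B.6 Hardness for a Spouse of the Treatment

**Proof of Theorem 3.** Let $\varphi$ be a CNF formula with non-empty clauses $c_1,\dots,c_m$. We assume that $x\vee\bar x$ is a clause for every variable $x$. We identify an assignment with its set of true literals.

**Construction.** Let $\mathbf X$ consist of $S,B,C,E,F$, a node $U_j$ for each clause, and nodes $A_\ell,L_\ell$ for each literal. The graph $\mathcal B$ on $\mathbf X\cup\{W\}$ has the edges
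$$E\to C,\qquad F\to B\to S,\qquad U_j\to S,\qquad A_\ell\to L_\ell,$$
$$S\leftrightarrow W,\qquad S\leftrightarrow C\leftrightarrow U_j,\qquad U_j\leftrightarrow L_\ell\ \ (\ell\in c_j),\qquad L_\ell\leftrightarrow W,$$
$$S\leftrightarrow A_x\leftrightarrow A_{\bar x}\leftrightarrow B\quad\text{for each variable }x.$$

This graph is ancestral. To see that it is a MAG, consider an inducing path with interior nodes. The node next to each endpoint is a proper ancestor of the other endpoint, and is not one of the leaves $E,F$. So one endpoint is some $L_\ell$, and the other is $S$ or some $L_{\ell'}$ and is adjacent to $A_\ell$. This forces $\ell=x$ for a variable $x$, and the path starts $S\leftrightarrow A_x\leftrightarrow A_{\bar x}$. But $A_{\bar x}$ is an ancestor of neither endpoint, a contradiction.

Let $T$ be any set of literals that meets every clause. Form a candidate $\mathcal G_T$ from $\mathcal B$ by adding

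- $W\to Y$, $W\leftrightarrow Y$, $C\to Y$ and $B\leftrightarrow Y$;
- $A_\ell\to Y$ and $L_\ell\to Y$ for $\ell\in T$;
- $A_\ell\leftrightarrow Y$ and $L_\ell\leftrightarrow Y$ for $\ell\notin T$.

Every node of $\mathcal B$ except $E,F$ has an inducing path to $Y$. For $U_j$, it is $U_j\leftrightarrow L_\ell\leftrightarrow W\leftrightarrow Y$ with $\ell\in c_j\cap T$. For the two leaves:

- a set separates $E$ from $Y$ exactly when it contains $C$ and none of $S,U_1,\dots,U_m$;
- a set separates $F$ from $Y$ exactly when it contains neither $B$ nor $S$.

Indeed, $S$ is childless, so under these conditions open walks from $E$ stay in $\{E,C,S,U_1,\dots,U_m\}$ and open walks from $F$ stay in $\{F,B,S\}$. If the relevant condition fails, then $E\to C\to Y$ or $F\to B\leftrightarrow Y$ is open, or an open walk enters a conditioned node $S$ or $U_j$ through an arrowhead. In the last case, follow that node's inducing path, and take the directed edge to $Y$ at the first unconditioned interior node, if there is one.

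By (O2), all the graphs $\mathcal G_T$ have the same PAG $\mathcal P_\varphi$. It can be computed in polynomial time from the graph in which $T$ contains every literal (Zhang, 2008b).

**Step 1: if $T$ is a satisfying assignment, then $\mathcal G_T\in\mathcal C^*$.** Put
$$\mathbf Z_T=\{B,C,U_1,\dots,U_m\}\cup\{A_\ell,L_\ell:\ell\in T\}.$$
In $\mathcal G_T-W$, the interior nodes of an inducing path between $S$ and $Y$ would lie in $\mathbf Z_T$. Read from $Y$, the path would have to start $Y\leftrightarrow B\leftrightarrow A_{\bar x}\leftrightarrow A_x$ for some $x$. This is impossible, since $T$ does not contain both $x$ and $\bar x$.

Moreover, the path $\langle S,A_x,Y\rangle$ shows that
$$\text{a set valid in }\mathcal G_T\text{ contains }A_x\text{ if and only if }x\in T. \tag{2}$$

**Step 2: for every $\mathcal G\in\mathcal C^*$, there is a satisfying assignment $T$ such that $\mathbf Z_T$ is valid in $\mathcal G$.**

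Every arrowhead of $\mathcal B$ belongs to an unshielded collider. The tails at $B$, $U_j$ and $A_\ell$ are then forced by the unshielded non-colliders
$$F\to B\to S,\qquad L_\ell\leftrightarrow U_j\to S,\qquad A_{\bar\ell}\leftrightarrow A_\ell\to L_\ell.$$
So $\mathrm{MAG}(\mathcal G-Y)$ equals $\mathcal B$, except perhaps for the marks at $E$ and $F$. In particular, $W$ has no parents. Also $A_\ell\to L_\ell$ is visible, so by (F2), $\mathcal G$ has no edge $A_\ell\leftrightarrow L_\ell$.

Since $\{C\}$ separates $E$ from $Y$, the node $C$ is an ancestor of $Y$, while $S$ and the $U_j$ are not. Since $\emptyset$ separates $F$ from $Y$, the node $B$ is not an ancestor of $Y$.

Let $\mathbf R=An_{\mathcal G}(\{S,Y\})\cap\mathbf X$. This set contains $S,B,C$ and all the $U_j$, and deleting $W$ does not change it. As $\mathcal G\in\mathcal C^*$, (O1) gives:

> (†) No walk from $S$ to $Y$ has only colliders in $\mathbf R$ as its interior nodes.

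When applying (†), we may use bidirected edges of $\mathcal B$ within $\mathbf R$. Each of them expands to an inducing path of $\mathcal G$ that lies in $\mathbf R$ and is into both ends.

Take an inducing path from $U_j$ to $Y$ in $\mathcal G$. By (O1), all its edges are bidirected. Its interior nodes are ancestors of $Y$ and are not leaves. So it is $U_j\leftrightarrow Y$, or $U_j\leftrightarrow C\leftrightarrow Y$, or its second node is some $L_\ell$ with $\ell\in c_j$. In the first two cases, prefixing $S\leftrightarrow C\leftrightarrow U_j$ contradicts (†). Hence $T=\{\ell:L_\ell\in\mathbf R\}$ meets every clause.

Likewise, an inducing path from $B$ to $Y$ is bidirected, and its interior nodes are ancestors of $Y$. It cannot visit $S$ or $F$, nor pass from $A_\ell$ to $L_\ell$. So its interior consists of nodes $A_\ell\in\mathbf R$. If both $A_x$ and $A_{\bar x}$ were in $\mathbf R$, prefixing $S\leftrightarrow A_x\leftrightarrow A_{\bar x}\leftrightarrow B$ would contradict (†).

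Now $L_\ell\in\mathbf R$ implies $A_\ell\in\mathbf R$, and $T$ meets each clause $x\vee\bar x$. It follows that $T$ is a satisfying assignment and that $\mathbf R\setminus\{S,E,F\}=\mathbf Z_T$. By (F1), $\mathbf R\setminus\{S\}$ is valid. The leaves $E,F$ lie on no path between $S$ and $Y$ and have no proper ancestors, so $\mathbf Z_T$ is valid too.

**Step 3: the reductions.** Let $\varphi$ be satisfiable. By Step 2 and (2), a uniformly valid set on $\mathcal C^*$ exists exactly when $\varphi$ has a unique satisfying assignment $T$. In that case $\mathbf Z_T$ is such a set, and every such set reveals $T$.

An algorithm as in (b) would therefore solve every uniquely satisfiable formula in polynomial time. This implies NP = RP (Valiant and Vazirani, 1986), which proves (b).

For (a), take any CNF formula $\psi$ and a new variable $t$. Let $\varphi$ contain $t\vee c$ for each clause $c$ of $\psi$, the clause $\bar t\vee x$ for each variable $x$ of $\psi$, and the required tautologies. The all-true assignment $T_0$ satisfies $\varphi$, and it is the only one that does exactly when $\psi$ is unsatisfiable. So unsatisfiability of $\psi$ is equivalent both to uniform validity of $\mathbf Z_{T_0}$ and to the existence of a uniformly valid set.

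Finally, a member of $\mathcal C^*$ in which a given set is invalid certifies that the set is not uniformly valid. This certificate can be checked in polynomial time, using (F1) and the equivalence test of Ali et al. (2009). Hence verification is in coNP. ∎
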